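# Concentration of τ-mixing sums in Banach spaces of type 2: convexity in place of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a bounded τ-mixing process must mix for its sums to behave like independent sums in a Banach space of type 2 that need not be 2-smooth. If the norm is uniformly convex of power type $q$ and $\tau(k)=O(k^{-\gamma})$ with $\gamma>q$, we prove a Bernstein-type inequality at scale $\sqrt n$ and the central limit theorem. Both can fail when $\gamma<(q-2)/4$. Consequently, a mixing rate guarantees the central limit theorem in all uniformly convex spaces of type 2 if and only if it is faster than every power.

**Keywords:** weak dependence, Bernstein inequality, Rademacher type, martingale cotype.

## 1. Introduction

Consider bounded, centered random vectors $X_1,X_2,\dots$ in a real separable Banach space $(\mathcal B,\|\cdot\|)$, with partial sums $S_n$. We study when $\|S_n\|$ has order $\sqrt n$, with exponential tails and a Gaussian limit for $S_n/\sqrt n$.

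For i.i.d. vectors it suffices that $\mathcal B$ has type 2 [9]. The corresponding second moment inequality for martingales requires an equivalent 2-smooth norm [15]. This is a strictly stronger property, by the examples of James [11] and of Pisier and Xu [17].

Weakly dependent processes lie between these two settings. When the mixing coefficient involves the entire future, whole blocks can be coupled with independent blocks, and limit theorems are available without smoothness [8, 18]. The τ-coefficient [6], in the form used by Blanchard and Zadorozhnyi [3], gives much less information: it tests a *single* future observation against Lipschitz functions. Their Bernstein inequality assumes a bound on the second derivative of the norm, which implies 2-smoothness. Smoothness also underlies the inequalities of Dedecker and Merlevède [5] and the central limit theorem (CLT) of Bigot [2]. Cuny's results [4] give the CLT in 2-smooth spaces when $\sum_k k^{-1/2}\tau(k)<\infty$.

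It is therefore natural to ask: **which τ-mixing rates make smoothness unnecessary?** We know of no earlier treatment of this question. For pairwise independence, the required geometry was recently examined by Neri [13].

We answer the question for uniformly convex spaces of type 2. Each such space admits a sufficient polynomial rate, governed by its modulus of *convexity*, but no polynomial rate is sufficient for all of them. The rates that always work are exactly the superpolynomial ones.

Section 2 introduces the mixing coefficients, and Section 3 states and discusses the results. The upper bounds are proved in Appendix A and the counterexample is built in Appendix B.

## 2. Preliminaries and Notations

We write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$, $\mathcal L(Z)$ for the law of $Z$, and $(\varepsilon_i)$ for independent random signs. Let $\mathcal M_i=\sigma(X_1,\dots,X_i)$, with $\mathcal M_0$ trivial.

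**Definition 2.1** ([3]). For $k\ge1$,
$$\tau(k)=\sup\big\{\|\mathbb E[f(X_{i+k})\mid\mathcal M_i]-\mathbb Ef(X_{i+k})\|_\infty:\ i\ge1,\ f\text{ is 1-Lipschitz}\big\}.$$

The sequence $\tau$ is nonincreasing. Let $\mathsf W$ denote the 1-Wasserstein distance. By Kantorovich duality and separability, $\tau(k)$ is the least almost sure bound, uniform in $i$, on $\mathsf W(\mathcal L(X_{i+k}\mid\mathcal M_i),\mathcal L(X_{i+k}))$.

Let $(\chi_i)$ be i.i.d. uniform variables independent of the process. Put $\mathcal G_i=\sigma(X_j,\chi_j:j\le i)$, trivial for $i\le0$. Sampling from a measurably chosen optimal coupling gives the following known fact.

**Lemma 2.2** ([6, 7]). *For $i,k\ge1$ there is a $\mathcal G_i$-measurable vector $X_i^{[k]}$ that has the law of $X_i$, is independent of $\mathcal G_{i-k}$, and satisfies*
$$\mathbb E\big[\|X_i-X_i^{[k]}\|\mid\mathcal G_{i-k}\big]\le\tau(k).$$
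*For $i\le k$ one can take $X_i^{[k]}=X_i$.*

## 3. Main assumptions and results

### 3.1. Assumptions

**Assumption H1** (type 2). There is $T$ such that $\|\sum\varepsilon_ix_i\|_2\le T(\sum\|x_i\|^2)^{1/2}$ for all finite families in $\mathcal B$.

By symmetrization, independent centered vectors then satisfy $\|\sum Z_i\|_2\le2T(\sum\|Z_i\|_2^2)^{1/2}$.

**Assumption H2** (convexity of power type $q\ge2$). There is $K$ such that, for all $x,y\in\mathcal B$,
$$\Big\|\frac{x+y}2\Big\|^q+K^{-q}\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2 .$$

We use two theorems of Pisier ([15], [16, Chapter 10]). Every uniformly convex space has an equivalent norm satisfying H2 for some $q$. Under H2, every martingale with $M_0=0$ satisfies
$$\Big\|\Big(\sum_{j\le t}\|M_j-M_{j-1}\|^q\Big)^{1/q}\Big\|_2\le C(q,K)\,\|M_t\|_2. \tag{3.1}$$

**Assumption H3.** The $X_i$ are centered, $\|X_i\|\le c$ almost surely, and $\mathbb E\|X_i\|^2\le\sigma^2$, where $0<\sigma\le c$.

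### 3.2. Main results and corollaries

Set $w_k=\min\{1,c\tau(k)/\sigma^2\}$ and
$$\sigma_n=\sigma\Big(1+\sum_{k=1}^nk^{-1/2}w_k^{1/(2q)}\Big),\qquad k_\star=\min\big(\{k\ge1:c\tau(k)\le\sigma^2\}\cup\{n\}\big).$$

**Theorem 3.1.** *Assume H1, H2 and H3. There is $C=C(T,q,K)$ such that, for all $n\ge1$ and $\nu\ge1$,*
$$\mathbb P\bigg(\Big\|\frac{S_n}n\Big\|\ge C\Big(\sigma_n\sqrt{\frac\nu n}+\frac{c\,k_\star\nu}n\Big)\bigg)\le e^{-\nu}. \tag{3.2}$$
*If moreover the process is stationary and ergodic and*
$$\sum_{k\ge1}k^{-1/2}\tau(k)^{1/(2q)}<\infty, \tag{3.3}$$
*then $S_n/\sqrt n$ converges in law in $\mathcal B$ to a centered Gaussian vector.*

Condition (3.3) keeps $\sigma_n$ and $k_\star$ bounded in $n$. It holds when $\tau(k)=O(k^{-\gamma})$ with $\gamma>q$. The next theorem shows that the exponent must grow linearly with $q$.

**Theorem 3.2.** *Let $q>2$ and $\gamma,\epsilon>0$. Let $\bar\tau$ be a nonincreasing sequence with $\bar\tau(k)\ge k^{-\gamma}$ for infinitely many $k$. There are a separable space satisfying H1 and H2 (with this $q$ and $K=1$) and a centered stationary ergodic process in its unit ball such that $\tau\le\bar\tau$ and*
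$$\mathbb P\Big(\|S_n\|\ge n^{\frac12+\frac1{4\gamma+2}-\frac1q-\epsilon}\Big)\ge\frac1{12}\quad\text{for infinitely many }n.$$

**Corollary 3.3.** *For a nonincreasing sequence $\bar\tau\ge0$, the following are equivalent.*

1. *In every separable uniformly convex space of type 2, every bounded centered stationary ergodic process with $\tau\le\bar\tau$ satisfies the CLT.*
2. *For all such spaces and processes, $\|S_n\|/\sqrt n$ is bounded in probability.*
3. *$k^\gamma\bar\tau(k)\to0$ for every $\gamma>0$.*

*Over the spaces satisfying H1 and H2 with a given $q$, the infimum of the exponents $\gamma$ for which $\tau(k)=O(k^{-\gamma})$ guarantees the CLT lies in $[(q-2)/4,\ q]$.*

For comparison, we record what a single coupling gives without convexity.

**Proposition 3.4.** *Assume H1 and H3. There is an absolute constant $C$ such that, for $1\le k\le n$ and $\nu\ge1$,*
$$\mathbb P\bigg(\Big\|\frac{S_n}n\Big\|\ge C\Big(\tau(k)+T\sigma\sqrt{\frac{k\nu}n}+\frac{ck\nu}n\Big)\bigg)\le e^{-\nu}.$$

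### 3.3. Discussion of results

Proposition 3.4 shows that the τ-mixing case of the inequality in [3] needs only type 2, up to constants. For $\tau(k)\le k^{-\gamma}$ it gives the effective sample size $n^{2\gamma/(2\gamma+1)}$ found there, that is, $\|S_n\|\lesssim n^{1/2+1/(4\gamma+2)}$. Letting $q\to\infty$ in Theorem 3.2 shows that this exponent is optimal over uniformly convex spaces of type 2, even for stationary processes.

In a fixed such space, Theorem 3.1 does better as soon as the mixing is fast enough. For example, if $\tau(k)\le ce^{-\theta k}$, then $\sigma_n^2/\sigma^2$ and $k_\star$ are at most $C(1+\theta^{-1}\log(ec/\sigma))$, so no factor $\log n$ is lost.

In 2-smooth spaces, the CLT of [4] needs less mixing than (3.3). The gain here is in the class of spaces. This class is strictly larger: by [4], the spaces of Theorem 3.2 with $1/2<\gamma<(q-2)/4$, $\bar\tau(k)=k^{-\gamma}$ and small $\epsilon$ have no equivalent 2-smooth norm.

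The main new tool is Lemma A.1. Two independent sequences can be coupled in a way that depends on the past. Their differences then form a martingale difference sequence, to which the type 2 inequality does not apply. We repeat the coupling along an auxiliary Markov chain and apply (3.1) in the auxiliary time.

### 3.4. Conclusions and perspectives

Corollary 3.3 settles the question for uniformly convex spaces, and hence for superreflexive ones. Two points remain open. We locate the critical exponent for a given $q$ only within $[(q-2)/4,q]$. We also do not know whether superpolynomial mixing suffices in spaces of type 2 that are not superreflexive.

## Appendix A. Proofs of the upper bounds in Section 3

In this appendix, $C$ depends only on $T,q,K$ and may change from line to line. We need three lemmas.

**Lemma A.1.** *Assume H2. Let $(\mathcal F_i)_{0\le i\le n}$ be a filtration. Let $U_i,V_i$ be bounded, centered, $\mathcal F_i$-measurable vectors with the same law $\mu_i$, each of which is separately independent of $\mathcal F_{i-1}$. Put $Y_i=V_i-U_i$, and take $(\varepsilon_i)$ independent of $\mathcal F_n$. If*
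$$\Big\|\sum U_i\Big\|_2\le s,\qquad\Big\|\sum\varepsilon_iY_i\Big\|_2\le d\le s,$$
*then $\mathbb E\|\sum Y_i\|\le Cs^{1-1/q}d^{1/q}$.*

**Lemma A.2.** *Under H1, H2 and H3, $\mathbb E\|S_n\|\le C\sigma_n\sqrt n$. The restriction $\sigma\le c$ is not needed here.*

**Lemma A.3.** *Let $r$ be a positive integer and $b>0$. Suppose that $\|X_i\|\le b$, and that $\mathbb E[\|S_j-S_i\|\mid\mathcal M_i]\le b$ whenever $0\le i\le j\le n$ and $j-i\le\lceil n/r\rceil$. Then $\mathbb P(\|S_n\|\ge36rb)\le e^{-r}$.*

*Proof of Lemma A.1.* The first step resembles the resampling formula of [10], and the second is in the spirit of Ball's Markov cotype [1]. We may assume $d>0$.

Let $(\xi_i)$ be i.i.d. uniform on $\{0,1\}$ and let $(U_i')$ be a copy of $(U_i)$, these two families being independent of each other and of $\mathcal F_n$. Define
$$Z_i=\xi_iU_i+(1-\xi_i)U_i',\qquad Z_i'=\xi_iV_i+(1-\xi_i)U_i'.$$
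Both $Z$ and $Z'$ have law $\bigotimes_i\mu_i$. Writing $S(z)=\sum z_i$, we have $S(Z')-S(Z)=\sum\xi_iY_i$. Jensen's inequality in $\xi$ gives
$$\mathbb E\|S(Z')-S(Z)\|\ge\tfrac12\,\mathbb E\Big\|\sum Y_i\Big\|. \tag{A.1}$$

We first bound the drift $\Delta(Z)=\mathbb E[S(Z')-S(Z)\mid Z]$. Since $(U_j)_{j>i}$ is independent of $\mathcal F_i$ and $\mathbb E[Y_i\mid\mathcal F_{i-1}]=0$,
$$\mathbb E[Y_i\mid\xi,U',(U_j)_{j\ne i}]=0.$$
On $\{\xi_i=0\}$, the vector $Z$ is a function of these conditioning variables. Hence $\mathbb E[(1-\xi_i)Y_i\mid Z]=0$, and therefore
$$\Delta(Z)=\mathbb E\Big[\sum(2\xi_i-1)Y_i\Bigm|Z\Big],\qquad\|\Delta(Z)\|_2\le d. \tag{A.2}$$

Now let $Z^0,Z^1,\dots$ be a stationary Markov chain whose consecutive pairs have the law of $(Z,Z')$. Then
$$M_t=S(Z^t)-S(Z^0)-\sum_{j<t}\Delta(Z^j)$$
is a martingale with identically distributed increments. For $t=\lceil s/d\rceil$, we have $\|M_t\|_2\le2s+td\le4s$. By Jensen's inequality for the $\ell_q$ norm and (3.1),
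$$t^{1/q}\,\mathbb E\|M_1\|\le\mathbb E\Big(\sum_{j\le t}\|M_j-M_{j-1}\|^q\Big)^{1/q}\le Cs.$$
Finally, (A.1) and (A.2) give $\mathbb E\|\sum Y_i\|\le2\,\mathbb E\|M_1\|+2d\le Cs(d/s)^{1/q}$. ∎

*Proof of Lemma A.2.* We use a dyadic decomposition, as in [14], with couplings in place of conditional expectations. Since $X_i^{[k]}=X_i$ for $i\le n\le k$,
$$S_n=\sum_{i\le n}X_i^{[1]}+\sum_{\substack{k=1,2,4,\dots\\k<n}}\ \sum_{i\le n}\big(X_i^{[2k]}-X_i^{[k]}\big).$$
The first sum has independent terms, so its expected norm is at most $2T\sigma\sqrt n$.

Fix $k$. Each difference $Y_i=X_i^{[2k]}-X_i^{[k]}$ satisfies $\|Y_i\|\le2c$ and $\mathbb E\|Y_i\|\le2\tau(k)$. Thus
$$\mathbb E\|Y_i\|^2\le\min\{4\sigma^2,4c\tau(k)\}=4\sigma^2w_k.$$
Both $X_i^{[k]}$ and $X_i^{[2k]}$ are independent of $\mathcal G_{i-2k}$. Lemma A.1 therefore applies along each residue class modulo $2k$. For a class of size $n'$, we can take $s=2T\sigma\sqrt{n'}$ and $d=s\sqrt{w_k}$. Summing over the classes with the Cauchy–Schwarz inequality gives
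$$\mathbb E\Big\|\sum_{i\le n}Y_i\Big\|\le C\sigma\sqrt{nk}\;w_k^{1/(2q)}.$$
As $w$ is nonincreasing, $\sqrt k\,w_k^{1/(2q)}\le2\sum_{k/2<j\le k}j^{-1/2}w_j^{1/(2q)}$. Summing over dyadic $k$ completes the proof. ∎

*Proof of Lemma A.3.* This is the classical John–Nirenberg argument. Fix an interval $[i,j]$ with $j-i\le\lceil n/r\rceil$. For stopping times $\vartheta\le\vartheta'$ with values in it, comparison with $S_j$ gives
$$\mathbb E[\|S_{\vartheta'}-S_\vartheta\|\mid\mathcal M_\vartheta]\le2b.$$
Starting at $i$, stop whenever the sum has moved by more than $8b$ since the previous stop. Let $\kappa$ be the number of stops in $(i,j]$. Markov's inequality gives $\mathbb P(\kappa\ge k\mid\mathcal M_i)\le4^{-k}$, and $\|S_j-S_i\|\le9b(\kappa+1)$. Hence
$$\mathbb E\big[e^{\|S_j-S_i\|/(9b)}\mid\mathcal M_i\big]\le e\sum_{k\ge0}(e/4)^k\le e^3.$$
Splitting $[0,n]$ into at most $r$ such intervals yields $\mathbb Ee^{\|S_n\|/(9b)}\le e^{3r}$. The claim follows by Markov's inequality. ∎

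*Proof of Theorem 3.1.* We claim that, for $0\le i\le j\le n$,
$$\mathbb E[\|S_j-S_i\|\mid\mathcal M_i]\le C\sigma_n\sqrt{j-i}+ck_\star. \tag{A.3}$$
This is trivial if $k_\star=n$, so assume $c\tau(k_\star)\le\sigma^2$. The terms with index below $i+k_\star$ contribute at most $ck_\star$.

For $t\ge i+k_\star$, we have $\mathbb E[\|X_t\|^2\mid\mathcal M_i]\le3\sigma^2$, because $\|\cdot\|^2$ is $2c$-Lipschitz on the ball of radius $c$. Under the conditional law given $\mathcal M_i$, the vectors $X_t-\mathbb E[X_t\mid\mathcal M_i]$ are therefore centered, bounded by $2c$, and have second moments at most $12\sigma^2$. By the triangle inequality for $\mathsf W$, their mixing coefficients are at most $2\tau(k)$. Lemma A.2 bounds the expected norm of their sum by $C\sigma_n\sqrt{j-i}$.

For $k\ge k_\star$, the conditional means satisfy
$$\|\mathbb E[X_{i+k}\mid\mathcal M_i]\|\le\tau(k)\le\sigma w_k\le\sigma w_k^{1/(2q)}.$$
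They contribute at most $\sigma_n\sqrt{j-i}$, which proves (A.3).

If $\nu\le n$, Lemma A.3 with $r=\lceil\nu\rceil$ and $b=C\sigma_n\sqrt{2n/r}+ck_\star$ gives (3.2). If $\nu>n$, then (3.2) follows from $\|S_n\|\le cn$.

For the CLT, let $F$ be a finite-dimensional subspace and put $\sigma_F=\|\operatorname{dist}(X_1,F)\|_2$. The quotient $\mathcal B/F$ satisfies H1 and H2 with the same constants, and the quotient map does not increase $\tau$. By Lemma A.2,
$$\sup_n\mathbb E\operatorname{dist}\Big(\frac{S_n}{\sqrt n},F\Big)\le C\Big(\sigma_F+\sigma_F^{1-1/q}\sum_{k\ge1}k^{-1/2}(c\tau(k))^{1/(2q)}\Big).$$
The right side is finite for $F=\{0\}$ and, by separability, arbitrarily small for suitable $F$. Hence $(S_n/\sqrt n)$ is tight.

Extend the process to a two-sided stationary one and let $f\in\mathcal B^*$. By martingale convergence and (3.3),
$$\sum_kk^{-1/2}\|\mathbb E[f(X_k)\mid X_j,\,j\le0]\|_2\le\|f\|\sum_kk^{-1/2}\tau(k)<\infty.$$
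For a centered, square-integrable, stationary ergodic real sequence, this condition implies the CLT ([12]; see condition (2) in [4]). Thus all limit points of $S_n/\sqrt n$ are the same centered Gaussian law. ∎

*Proof of Proposition 3.4.* In $S_j-S_i$, discard the first $k-1$ terms and replace each remaining $X_t$ by $X_t^{[k]}$. Within a residue class modulo $k$, the new vectors are mutually independent and jointly independent of $\mathcal M_i$. Therefore
$$\mathbb E[\|S_j-S_i\|\mid\mathcal M_i]\le ck+(j-i)\tau(k)+2T\sigma\sqrt{k(j-i)}.$$
Apply Lemma A.3 as before. ∎

## Appendix B. Proofs of Theorem 3.2 and Corollary 3.3

Each observation will consist of a random letter and a point on a sphere. The point is slightly tilted in a direction determined by the recent letters. Given only the remote past, the tilts average out exactly, yet a single linear functional collects all of them. The main task is to accommodate these functionals in a norm with bounded type 2 constant.

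Fix $0<\eta<\min\{1/2,\epsilon/2\}$ with $(1+2\gamma)(1-\eta)>1$. Constants $C$ now depend only on $\eta$. For a large integer $m$, set
$$a=m^{-\gamma},\quad D=\lceil m^{1+2\gamma}\rceil,\quad N=\lceil D^{1-\eta}\rceil,\quad L=N^2,\quad\delta=\sqrt{\frac{40N\log N}D}.$$
Then $m\le a^2D\le2m$ and $4m\le N\le D\le N^2$.

Let $\mathcal T$ be the tree of words of length at most $N$ with *distinct* letters from $\{1,\dots,L\}$, rooted at the empty word. If $u$ is a prefix of $h$, the *segment* $(u,h]$ is the set of prefixes of $h$ longer than $u$. Nonempty segments have the following standard property.

> **(Hitting property.)** If a family of segments has no $t$ pairwise disjoint members, some set of fewer than $t$ words meets all its members.

To see this, repeatedly choose a member not yet met whose first word is as long as possible, and select that word. A later choice that intersected an earlier one would contain its first word. So the chosen segments are disjoint.

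Let $H=\mathbb R^L\otimes\mathbb R^D$, with Euclidean norm $|\cdot|$. To each nonempty word $g$, with last letter $l$, we attach a unit vector $v_g\in\mathbb R^D$ and put $\phi_g=e_l\otimes v_g$. For a segment $\pi$, let $\phi_\pi=\sum_{g\in\pi}\phi_g$. Its terms are orthogonal, so $|\phi_\pi|\le\sqrt N$.

Let $\omega$ be the uniform probability on the unit sphere of $\mathbb R^D$. Let $\omega_g$ be its normalized restriction to the cap $\{z:\langle z,v_g\rangle\ge a\}$. For a nonempty word $u$ of length at most $N-m$ and a letter $l$ not in $u$, let $\mathcal T(u,l)$ be the set of words of $\mathcal T$ that extend $u$ by $m$ letters and end in $l$. Write $\bar\omega_{u,l}$ for the average of $\omega_g$ over $g\in\mathcal T(u,l)$.

**Lemma B.1.** *For large $m$, the vectors $v_g$ can be chosen so that:*

1. *$|\langle v_g,v_{g'}\rangle|\le\delta$ for $g\ne g'$;*
2. *for every $x\in H$, there are no $LD$ pairwise disjoint segments $\pi$ with $|\langle\phi_\pi,x\rangle|>\delta|x|$;*
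3. *$\bar\omega_{u,l}\le(1+N^{-2})\,\omega$ for all $u,l$;*
4. *$\mathsf W(\omega_g,\omega)\le8a$ for the Euclidean distance.*

Fix such vectors. For a function $\zeta$ on $\mathcal T$, define
$$Q_t(\zeta)=\max\Big(\sum_j|\zeta_{h_j}-\zeta_{u_j}|^2\Big)^{1/2},$$
where the maximum is over families of at most $t$ disjoint segments $(u_j,h_j]$. Put $\beta=\eta/20$ and $\alpha=1/2-\beta$, and let $J$ be least with $2^J\ge LD^2$. Since $2^J\le2D^4$, for large $m$ we have
$$2^{2\beta J}\,\delta\log D\le1. \tag{B.1}$$
With $f_h(x)=\langle\phi_{(\emptyset,h]},x\rangle$, define a norm on $H$ by
$$\|x\|_0^2=|x|^2+\sum_{j=0}^J2^{-2\alpha j}Q_{2^j}(f(x))^2 .$$
This is a tree version of the Pisier–Xu norm [17], truncated at a polynomial scale.

**Lemma B.2.** *For every segment $\pi$ and letter $l$, we have $|\langle\phi_\pi,x\rangle|\le\|x\|_0$ and $\|e_l\otimes z\|_0\le C|z|$. The norm $\|\cdot\|_0$ satisfies H1 with $T\le C$.*

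*Proof of Lemma B.1.* Choose the $v_g$ independently with law $\omega$, and recall that $\mathbb Ee^{\langle v_g,y\rangle}\le e^{|y|^2/(2D)}$. There are at most $2e^{2N\log N}$ words and at most $e^{3N\log N}$ segments. A given pair violates (1) with probability at most $2e^{-20N\log N}$, so (1) holds with probability tending to one.

For (2), fix a unit vector $x$. The letters along a segment are distinct, so
$$\mathbb P(|\langle\phi_\pi,x\rangle|>\delta/2)\le2e^{-D\delta^2/8}=2e^{-5N\log N}.$$
These events are independent for disjoint segments. Take a $D^{-1/2}$-net of the unit sphere of $H$ with at most $(3\sqrt D)^{LD}$ points. As $|\phi_\pi|D^{-1/2}\le\delta/2$, property (2) fails with probability at most $(6\sqrt D\,e^{-2N\log N})^{LD}$, which tends to zero.

Property (3) is a uniform version of Wyner's soft covering [19]. Under $\omega$, a coordinate has density at least $\frac12(1-t^2)^{D/2}$ on $[-1,1]$. Integrating over $[a,2a]$ shows that the caps have measure $p\ge e^{-9m}$.

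Put $M=|\mathcal T(u,l)|\ge N^{m-1}$. The density of $\bar\omega_{u,l}$ at $z$ is $p^{-1}$ times the fraction of $g\in\mathcal T(u,l)$ with $\langle v_g,z\rangle\ge a$. Apply the Vapnik–Chervonenkis inequality for half-spaces [20, Chapters 12–13]. The probability that this fraction exceeds $p+pN^{-2}$ for some $z$ is at most
$$8(M+1)^{D+1}e^{-Mp^2N^{-4}/32}\le8(M+1)^{D+1}e^{-\sqrt M/32}\le e^{-N^2}$$
for large $m$. A union bound over $(u,l)$ gives (3) with probability tending to one.

For (4), write $z=tv_g+\sqrt{1-t^2}\,y$, where $y$ is a unit vector orthogonal to $v_g$. Then $|z-y|\le\sqrt2|t|$, and $y$ has the same law under $\omega$ and $\omega_g$. Under $\omega$, we have $\mathbb E|t|\le D^{-1/2}\le a$. Under $\omega_g$, we have $t\ge0$ and $e^{\lambda\mathbb Et}\le p^{-1}e^{\lambda^2/(2D)}$ for every $\lambda>0$. Hence $\mathbb Et\le\sqrt{18m/D}\le\sqrt{18}\,a$, and $\mathsf W(\omega_g,\omega)\le\sqrt2(1+\sqrt{18})a\le8a$. ∎

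*Proof of Lemma B.2.* The first bound comes from the term $j=0$.

A segment contains at most one word ending in $l$. By Lemma B.1(1), the Gram matrix of any $t$ of the $v_g$ has norm at most $1+t\delta$. Thus $Q_t(f(e_l\otimes z))^2\le(1+t\delta)|z|^2$, and (B.1) gives the second bound.

For H1, let $x=\sum_ig_ix_i$ with independent standard Gaussian coefficients, and put $s^2=\sum_i\|x_i\|_0^2$. Gaussian averages dominate Rademacher averages up to an absolute constant, so it suffices to prove $\mathbb E\|x\|_0^2\le Cs^2$. Set
$$\Sigma_k^2=\sum_iQ_{2^k}(f(x_i))^2,\qquad\rho_k=2^{-k/2}\Sigma_k\qquad(0\le k\le J).$$
The $\rho_k$ are nonincreasing, because $Q_{2t}^2\le2Q_t^2$. By Lemma B.1(2),
$$Q_{2^J}(f(y))^2\le(LDN+2^J\delta^2)|y|^2\le2^{J+1}\delta^2|y|^2\qquad(y\in H).$$
Hence $\rho_J\le\sqrt2\,\delta s$.

The variances of $\langle\phi_\pi,x\rangle$ over any $2^k$ disjoint segments sum to at most $\Sigma_k^2$. The hitting property thus gives a deterministic set $A_k$, with $|A_k|<2^k$, that meets every segment of variance greater than $\rho_k^2$. Let $p_k(h)$ be the longest prefix of $h$ in $A_k$, or the root if there is none. Then $f_h(x)-f_{p_k(h)}(x)$ has variance at most $\rho_k^2$. Since $A_0$ is empty,
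$$f(x)=\sum_{k<J}\zeta^k+r(x),$$
where
$$\zeta_h^k=f_{p_{k+1}(h)}(x)-f_{p_k(h)}(x),\qquad r_h(y)=f_h(y)-f_{p_J(h)}(y).$$

*The chaining terms.* Each $\zeta_h^k$ has variance at most $4\rho_k^2$. The function $\zeta^k$ takes the same value at $g$ and at its parent $g^-$ unless $g\in A:=A_k\cup A_{k+1}$. Its increment over a segment is therefore zero or $\zeta^k_{g_2}-\zeta^k_{g_1^-}$, where $g_1$ and $g_2$ are the first and last words of $A$ in that segment.

Write $\operatorname{top}_t$ for the Euclidean norm of the $t$ entries of a list that are largest in modulus. Disjoint segments use different words of $A$, so
$$Q_t(\zeta^k)\le\operatorname{top}_t(\zeta_g^k)_{g\in A}+\operatorname{top}_t(\zeta^k_{g^-})_{g\in A}.$$
For $n$ centered Gaussian variables of variance at most one, with any dependence, $\mathbb E\operatorname{top}_t^2\le n$. If $t\le n$, Jensen's inequality also gives $\exp(\mathbb E\operatorname{top}_t^2/(4t))\le\sqrt2\,n/t$. Since $|A|\le3\cdot2^k$, we obtain
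$$\|Q_{2^j}(\zeta^k)\|_2\le C\Sigma_k\,\psi(k-j),\qquad\psi(i)=\begin{cases}1,&i\le0,\\ \sqrt{(1+i)2^{-i}},&i>0.\end{cases}$$
As $0<\alpha<1/2$, the series $\sum_{i\in\mathbb Z}2^{\alpha i}\psi(i)$ converges. Young's convolution inequality yields
$$\sum_{j\le J}2^{-2\alpha j}\Big(\sum_{k<J}\|Q_{2^j}(\zeta^k)\|_2\Big)^2\le C\sum_{k<J}2^{-2\alpha k}\Sigma_k^2\le Cs^2. \tag{B.2}$$

*The remainder.* Put $R(y)=\max_h|r_h(y)|$. A union bound over the tree would be too costly, so we compare $x$ with an independent copy $x'$. By Lemma B.1(2), each $y\in H$ has a set $F(y)$ of fewer than $LD$ words that meets every segment with $|\langle\phi_\pi,y\rangle|>\delta|y|$. We claim that
$$R(x+x')\le\max\{R(x),R(x')\}+\delta(|x|+|x'|)+\max_{g\in F(x')}|r_g(x)|+\max_{g\in F(x)}|r_g(x')|, \tag{B.3}$$
where an empty maximum is zero.

Fix $h$. If $(p_J(h),h]$ avoids $F(x)\cup F(x')$, then $|r_h(x+x')|\le\delta(|x|+|x'|)$. Otherwise, let $g$ be its last word in that union. By symmetry, assume $g\in F(x')$. Then $p_J(g)=p_J(h)$ and $(g,h]$ avoids $F(x)$, so $|r_h(x)|\le|r_g(x)|+\delta|x|$. Together with $|r_h(x')|\le R(x')$, this proves (B.3).

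Now take expectations in (B.3). The vector $x+x'$ has the law of $\sqrt2\,x$. The Gaussian Poincaré inequality gives $\operatorname{Var}R(x)\le\rho_J^2$, so $\mathbb E\max\{R(x),R(x')\}\le\mathbb ER(x)+\rho_J$. By independence, each of the last two terms has expectation at most $\rho_J\sqrt{2\log(2LD)}$. Therefore
$$(\sqrt2-1)\,\mathbb ER(x)\le C\delta s\sqrt{\log D},$$
and so $\|R(x)\|_2\le C\delta s\sqrt{\log D}$. Since $Q_t(r(x))\le2\sqrt t\,R(x)$, (B.1) gives
$$\sum_{j\le J}2^{-2\alpha j}\|Q_{2^j}(r(x))\|_2^2\le C\,2^{2\beta J}\delta^2s^2\log D\le Cs^2.$$
Combining this with (B.2) and $\mathbb E|x|^2\le s^2$ proves the lemma. ∎

*Proof of Theorem 3.2.* We construct a space and a process for each large $m$, and then combine them.

*Step 1: the space.* Extend $\|\cdot\|_0$ to complex vectors by the same formula. This at most doubles its type 2 constant. Let $\mathcal B_m$ be the space of real vectors in the complex interpolation space $[\,\|\cdot\|_0,|\cdot|\,]_{2/q}$. We use the interpolation theorem for operators on vector-valued $L_p$ spaces [21, Theorems 4.1.2 and 5.1.2].

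Interpolating the map $(x_i)\mapsto\sum\varepsilon_ix_i$ shows that $\mathcal B_m$ satisfies H1 with $T\le C$. The map $(x,y)\mapsto(\frac{x+y}2,\frac{x-y}2)$ has norm at most $1$ on $\ell_\infty^2(\|\cdot\|_0)$ and norm $2^{-1/2}$ on $\ell_2^2(|\cdot|)$. Its norm on $\ell_q^2(\mathcal B_m)$ is thus at most $2^{-1/q}$, which is H2 with $K=1$. Interpolating Lemma B.2 with the Euclidean bounds also gives
$$\|e_l\otimes z\|_{\mathcal B_m}\le C|z|,\qquad|\langle\phi_\pi,x\rangle|\le N^{1/q}\|x\|_{\mathcal B_m}. \tag{B.4}$$

*Step 2: the process.* Each word $g\in\mathcal T$ of length greater than $m$ belongs to exactly one set $\mathcal T(u,l)$. Define
$$\omega_g'=\omega+\frac{\omega_g-\bar\omega_{u,l}}{1+N^{-2}}.$$
By Lemma B.1(3), this is a probability measure dominating $(1+N^{-2})^{-1}\omega_g$. Its average over $g\in\mathcal T(u,l)$ is exactly $\omega$.

Draw i.i.d. uniform letters $(l_i)_{i\in\mathbb Z}$, and independently mark each time with probability $1/N$. Let $h_i=(l_j,\dots,l_i)$, where $j\le i$ is the latest marked time. Call $i$ *active* if $h_i$ belongs to $\mathcal T$ and has length greater than $m$. Using a fresh uniform variable, draw $Z_i$ from $\omega'_{h_i}$ if $i$ is active and from $\omega$ otherwise. Set
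$$X_i^{(m)}=e_{l_i}\otimes Z_i .$$
Let $\mathcal F_i$ be generated by all the randomness up to time $i$. Let $\mu$ be the law of $e_l\otimes Z$ for independent uniform $l$ and $Z$. This law is centered.

Condition on $\mathcal F_{i-m}$, on $l_i$, and on whether $i$ is active. If it is, $h_i$ is uniform on $\mathcal T(h_{i-m},l_i)$. In both cases $Z_i$ therefore has law $\omega$. Hence $X_i^{(m)}$ has law $\mu$ and is independent of $\mathcal F_{i-m}$.

Next, $\mathsf W(\omega_g',\omega)\le8a+2N^{-2}\le10a$. Coupling with the same letter and using (B.4), we find $C_0=C_0(\eta)$ such that, for all $k\ge1$,
$$\|X_i^{(m)}\|\le C_0,\qquad\mathsf W\big(\mathcal L(X_i^{(m)}\mid\mathcal F_{i-k}),\mu\big)\le C_0\,m^{-\gamma}\mathbf 1_{\{k<m\}}. \tag{B.5}$$

*Step 3: the sum.* Consider the event that $l_1,\dots,l_N$ are distinct and that $[1,N]$ contains exactly one marked time $j$, with $j\le\lceil N/2\rceil$. Its probability is at least $\frac12\cdot\frac1{2e}$.

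On this event, the times $j+m,\dots,N$ are active and there are at least $N/4$ of them. Their words form a segment $\pi$. Since the letters are distinct,
$$\langle\phi_\pi,S_N^{(m)}\rangle=\sum_{i=j+m}^N\langle v_{h_i},Z_i\rangle.$$
With conditional probability at least $1-1/N$, every term is at least $a$. Also $a\ge N^{-\gamma/(2\gamma+1)-\eta}$. By (B.4), for large $m$,
$$\mathbb P\Big(\|S_N^{(m)}\|\ge\tfrac14N^{\frac12+\frac1{4\gamma+2}-\frac1q-\eta}\Big)\ge\frac1{12}. \tag{B.6}$$

*Step 4: combining the scales.* Choose large integers $m_1<m_2<\cdots$ with $\bar\tau(m_s)\ge m_s^{-\gamma}$, such that the corresponding lengths satisfy $N_s^\eta\ge4C_02^s$. Let $\mathcal B$ be the $\ell_q$-sum of the spaces $\mathcal B_{m_s}$. It satisfies H2 by summation, and H1 by the inequalities of Kahane and Minkowski.

Take the processes for different $s$ to be independent, and put
$$X_i=\big(C_0^{-1}2^{-s}X_i^{(m_s)}\big)_{s\ge1}.$$
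This process is centered and lies in the unit ball. It is a stationary function of an i.i.d. sequence, hence ergodic. Coupling the components separately, (B.5) gives
$$\tau(k)\le\sum_s2^{-s}m_s^{-\gamma}\mathbf 1_{\{k<m_s\}}\le\bar\tau(k).$$
Finally, (B.6) and $2\eta<\epsilon$ give the required lower bound at each $n=N_s$. ∎

*Proof of Corollary 3.3.* Suppose (3) holds. Renorm the space so that it satisfies H2, which changes $\tau$ by at most a constant factor. Then (3.3) holds, and Theorem 3.1 gives (1). Clearly (1) implies (2).

If (3) fails, then for some $\gamma$ we have $\bar\tau(k)\ge k^{-\gamma}$ infinitely often. Theorem 3.2 with $q>4\gamma+2$ and small $\epsilon$ then contradicts (2).

For the last assertion, (3.3) holds when $\gamma>q$, while $1/(4\gamma+2)>1/q$ when $\gamma<(q-2)/4$. ∎
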